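# Opinion Pools and Decisions with Cooperating Players

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasters who cooperate can profit from false reports under strictly proper scoring rules. We ask what a decision maker can still learn when she may use any continuous proper contract. A contract *protects* a statistic of the forecasts if, whenever a coalition's misreport changes that statistic, some member expects the coalition to be paid strictly less. For three or more players, we determine which anonymous pooling rules can be protected, among those that respond when all forecasts move in the same direction. For a binary event they are exactly the order statistics, such as the median. For an event with three or more states there are none. In contrast, for a binary event, any one threshold decision based on a continuous monotone rule can be protected. With three or more players, two nearby thresholds of a positively weighted average cannot be protected together.

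## 1 Introduction

A decision maker who consults several forecasters usually combines their probabilities into one forecast, most often by averaging (Stone 1961, Clemen and Winkler 1999). If the forecasters act alone, incentives do not restrict how she combines them. A strictly proper scoring rule elicits each belief (Savage 1971), and she can then apply any pooling rule.

Cooperation changes this. Following French (1985), Chun and Shachter (2011) showed that common traditional and competitive scoring rules admit arbitrage: players who disagree earn more in every state by submitting an identical report. They observed that this hides the diversity of opinion, and that the weighted average is an exception, because their arbitrage for the quadratic rule leaves it unchanged. They asked whether some mechanism resists cooperation.

Freeman et al. (2020) constructed a strictly proper arbitrage-free mechanism for reports bounded away from 0 and 1, as well as weakly proper mechanisms based on the median. Neyman and Roughgarden (2022) removed the restriction on reports. They also noted that their contracts admit *expected arbitrage*, a misreport that the members prefer under their own beliefs, and asked whether a strictly proper contract can avoid it. Edwards (2024) proposed scoring each player against a random partner. Averaged over the draw, this is a multiple of the rule of Kilgour and Gerchak (2004), to which the arbitrage of Chun and Shachter applies.

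This paper studies the information that reaches the decision maker. We allow coalitions to misreport and to profit, provided they do not change the statistic she needs. We judge misreports by the members' own expectations, as Neyman and Roughgarden do, and we allow every continuous proper contract, with no requirement of symmetry, differentiability or budget balance.

The main result concerns anonymous pooling rules that respond when all forecasts move in the same direction. With three or more players, the only such rules that can be protected are the order statistics for a binary event. These are also the responsive members of the class that Moulin (1980) showed to be strategyproof without any payments; see Dietrich and List (2026) for quantile rules in opinion pooling. Thus, within this class, cooperation removes all of the freedom that scoring rules gave the decision maker. There is a parallel in auctions, where resistance to side payments forces posted prices (Goldberg and Hartline 2005).

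Section 2 gives the notation and shows that a coalition can always be replaced by one making identical reports. Section 3 treats pooling rules, and Section 4 treats threshold decisions, where much more can be protected. Section 5 concludes. The longest proof is in the Appendix.

## 2 Contract Functions and Protected Statistics

An event $E$ has states $E_1,\dots,E_m$. There are $n$ risk neutral players, indexed by $\mathcal N$. Beliefs and reports lie in the open simplex $\Delta$ of positive probability vectors, so that unbounded rules such as the logarithmic score are included. A *contract function* assigns to each profile of reports $\mathbf r\in\Delta^n$ a vector $\Pi_i(\mathbf r)\in\mathbb R^m$ of payments to player $i$, one for each state. A *coalition* is any nonempty $\mathcal C\subseteq\mathcal N$, and its total payment is $\Pi_{\mathcal C}=\sum_{i\in\mathcal C}\Pi_i$.

The contract is *proper* if reporting his belief $p_i$ maximizes $\langle\Pi_i,p_i\rangle$ for player $i$, whatever the others report. It is *strictly proper* if the maximizer is unique. **Throughout, contracts are continuous and proper.**

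A *statistic* is any function $h$ on $\Delta^n$. We say that $\Pi$ *protects* $h$ if, for every coalition $\mathcal C$ and all profiles $\mathbf p,\mathbf r$ that coincide outside $\mathcal C$,

$$h(\mathbf r)\ne h(\mathbf p)\quad\Longrightarrow\quad\langle\Pi_{\mathcal C}(\mathbf r),p_i\rangle<\langle\Pi_{\mathcal C}(\mathbf p),p_i\rangle\ \text{ for some } i\in\mathcal C .$$

Such a member *vetoes* the move from $\mathbf p$ to $\mathbf r$. If members divide their total in fixed positive shares, protection says that every misreport acceptable to all of them is harmless. As with strict properness, indifference does not count as a deterrent; otherwise a constant payment would protect everything. As in Neyman and Roughgarden (2022), the misreport may depend on the outsiders' reports.

A *pooling rule* is a statistic $f:\Delta^n\to\Delta$ with $f(x,\dots,x)=x$. It is *anonymous* if it is unchanged by permuting the reports. It is *responsive* if, whenever all reports lie on a line with direction $d$ and all move strictly in that direction, $\langle d,f\rangle$ strictly increases. For a binary event, this says that the pooled probability rises when every reported probability rises.

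The first result extends the identical reports of Chun and Shachter to general contracts. Write $\mathbf p[x]$ for the profile obtained from $\mathbf p$ when every member of $\mathcal C$ reports $x$.

**Theorem 1** (Identical Reports). *Suppose that $\Pi$ protects $h$, and fix $\mathcal C$ and $\mathbf p$.*

*(a) There is a $\lambda$ in the convex hull of the members' beliefs with $h(\mathbf p[\lambda])=h(\mathbf p)$.*

*(b) If no other $x\in\Delta$ satisfies $h(\mathbf p[x])=h(\mathbf p)$, then $\Pi_{\mathcal C}(\mathbf p[\lambda])=\Pi_{\mathcal C}(\mathbf p)$.*

*Proof.* Let $K$ be the convex hull and $D(x)=\Pi_{\mathcal C}(\mathbf p[x])-\Pi_{\mathcal C}(\mathbf p)$. By Brouwer's theorem, the map sending $x\in K$ to the point of $K$ nearest to $x-D(x)$ has a fixed point $\lambda$. It satisfies

$$\langle D(\lambda),p_i\rangle\ge\langle D(\lambda),\lambda\rangle\quad\text{for all } i\in\mathcal C. \tag{1}$$

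If $h(\mathbf p[\lambda])\neq h(\mathbf p)$, a coalition whose members all believe $\lambda$ vetoes the move to $\mathbf p$, so $\langle D(\lambda),\lambda\rangle>0$. Then by (1) nobody vetoes the move from $\mathbf p$ to $\mathbf p[\lambda]$. This contradiction proves (a).

For (b), note first that $\langle D(\lambda),\lambda\rangle\le0$. Otherwise, by (1) and continuity, nobody would veto the move to $\mathbf p[x]$ for $x\ne\lambda$ close to $\lambda$. For any $x\ne\lambda$, the vetoes of coalitions that agree on $x$ and on $\lambda$ give

$$\langle D(x),x\rangle>0,\qquad \langle D(x),\lambda\rangle<\langle D(\lambda),\lambda\rangle\le 0 .$$

In particular $\langle D(x),x-\lambda\rangle>0$. Letting $x\to\lambda$ from opposite directions shows that $D(\lambda)$ is orthogonal to every direction in $\Delta$. The first inequality also gives $\langle D(\lambda),\lambda\rangle=0$. Hence $D(\lambda)=0$. □

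**Corollary 1.** *(a) A protected statistic that takes the same value whenever all players agree is constant. In particular, the variance of the forecasts cannot be protected when $n\ge2$.*

*(b) A protected pooling rule $f$ is continuous and lies in the convex hull of the reports. Moreover $\Pi_{\mathcal N}(\mathbf r)=S(f(\mathbf r))$, where $S(x)=\Pi_{\mathcal N}(x,\dots,x)$ is a strictly proper scoring rule.*

*Proof.* Apply Theorem 1 with $\mathcal C=\mathcal N$. The veto of a panel that agrees makes $S$ strictly proper, and hence injective. Since $S$ is continuous, it has a continuous inverse on the image of each compact set, so $f$ is continuous. □

For a binary event we identify a forecast with the probability of $E_1$, in $(0,1)$. We identify a payment vector $L$ with its expectation $L(x)=xL_1+(1-x)L_2$. This is an affine function of the belief $x$, and we write $\operatorname{sl}L$ for its slope.

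**Lemma 1.** *Let $E$ be binary and let $\Pi$ protect $h$. Suppose that the members of $\mathcal C$ all report $a$, and then move to reports in the closed interval between $a$ and $b$. If $h$ changes, the change in $\Pi_{\mathcal C}$ is negative at $a$ and positive at $b$. For a single player moving from $a$ to $b$, these inequalities hold weakly even if $h$ does not change.*

*Proof.* Members who believe $a$ veto the move. Members who believe the new reports veto its reversal, so the change is positive somewhere between $a$ and $b$. Being affine, it is positive at $b$. The last statement is properness. □

In both cases the change vanishes somewhere between $a$ and $b$. If $h$ changes and $a<b$, it has positive slope and its root lies in $(a,b)$.

## 3 Pooling Rules with Cooperating Players

### 3.1 Pooling Rules for Binary Events

Write $r_{(j)}$ for the $j$th smallest report.

**Theorem 2** (Pooling with Binary $E$). *Given binary $E$ and $n\ge3$ players, an anonymous responsive pooling rule $f$ can be protected by a continuous proper contract if and only if $f(\mathbf r)=r_{(j)}$ for some fixed $j$.*

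*Proof.* For sufficiency we use the median device of Freeman et al. (2020), and pay every player the quadratic score of $r_{(j)}$. If a coalition raises $r_{(j)}$ above its true value $z$, it has a member whose belief is at most $z$. That member expects every payment to fall. Lowering $r_{(j)}$ is symmetric, and other misreports do not affect payments.

Necessity is proved in the Appendix. □

The proof of necessity has three parts. First, Theorem 1 shows that, with few exceptions, a player's payment depends only on his report and the pooled forecast. Second, comparing players with nearly equal reports yields a differential equation for this payment. Third, that equation shows that a player can move the pooled forecast locally only when it equals his own report.

### 3.2 Events with Three or More States

**Theorem 3** (Pooling with Three or More States). *Given $m\ge3$ states and $n\ge3$ players, no anonymous responsive pooling rule can be protected by a continuous proper contract.*

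*Proof.* Suppose that $f$ is protected. By Corollary 1, reports on an open chord of $\Delta$ are pooled on that chord. Expected payments are affine along the chord, so restricting beliefs and reports to it gives a binary problem. By Theorem 2, $f$ is an order statistic on every chord.

Fix $1\le c\le n-1$. When $c$ players report $a$ and the others report $b\ne a$, the pooled forecast is therefore $a$ or $b$. Because $m\ge3$, the set of pairs $a\ne b$ is connected. By continuity, the result is either always $a$ or always $b$.

Now take a chord on which $f=r_{(j)}$. For $a<b$ the result is $a$ exactly when $c\ge j$, and for $a>b$ exactly when $c\ge n-j+1$. These conditions must agree for all $c$, so $n=2j-1$. Hence the majority prevails whenever there are only two distinct reports.

Let groups of sizes $j-1$, $j-1$ and $1$ report the three vertices of a triangle. Any two groups form a majority. By Theorem 1(a), they can be moved to a common point on their side of the triangle without changing $f$, and $f$ then equals that point. So the pooled forecast lies on all three sides, which is impossible. □

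### 3.3 Panels of Two Players

Both theorems fail for $n=2$, so the bound on the number of players is sharp.

**Example 1** (Average of Two Forecasts). Let $Q(r,E_j)=2r_j-\|r\|^2$ be the quadratic score. Let $\psi(d)=-\frac12\|d\|^2\log\|d\|$, with $\psi(0)=0$. If $d_i$ is the report of player $i$ minus that of the other player, pay him

$$Q(r_i,E_j)+\psi(d_i)+\langle\nabla\psi(d_i),e_j-r_i\rangle ,$$

where $e_j$ is the $j$th unit vector.

This is Savage's form for the continuously differentiable function $\|r_i\|^2+\psi(d_i)$ of $r_i$. For $d_i\neq0$ its Hessian is at least $(\frac12-\log\|d_i\|)I$, which is positive definite because $\|d_i\|\le\sqrt2$. So the contract is strictly proper.

The $\psi$ terms sum to $\frac12\|r_1-r_2\|^2$, which is exactly the Chun–Shachter surplus. The pair therefore receives $2Q(\frac{r_1+r_2}2,E_j)$. A change in the average lowers this total under the average belief, and hence under one member's belief. Thus the average is protected for every $m$.

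## 4 Decisions with Cooperating Players

### 4.1 A Single Threshold

A decision maker choosing between two actions needs less than a pooled forecast. Let the nonconstant vector $v\in\mathbb R^m$ give the advantage of the first action in each state, so that the report $r_i$ values it at $s_i=\langle v,r_i\rangle$.

**Theorem 4** (Protecting One Decision). *For any $m$ and $n$, let $\phi$ be continuous and nondecreasing in each of its $n$ arguments. Then some continuous proper contract protects $\operatorname{sign}\phi(s_1,\dots,s_n)\in\{-1,0,1\}$. If $E$ is binary and $\phi$ is strictly increasing in each argument, the contract can be taken strictly proper.*

*Proof.* Rescale $v$ so that each $s_i$ ranges over $(0,1)$. We specify payments as affine functions of $x$, to be paid at $x=v_j$ in state $E_j$. A player who believes $p$ evaluates them at $x=\langle v,p\rangle$. Let $H_+=\{\phi>0\}$ and $H_-=\{\phi<0\}$.

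For each rational $\mathbf a\in H_+$, choose $\eta>0$ with $\mathbf a-\eta\mathbf 1\in H_+$. Let $c_i=e^{Ma_i}$, with $M$ so large that for every coalition

$$\frac{\sum_{i\in\mathcal C}c_ia_i}{\sum_{i\in\mathcal C}c_i}\ \ge\ \max_{i\in\mathcal C}a_i-\eta . \tag{2}$$

Define

$$\Pi_i^{\mathbf a}(\mathbf s)(x)=c_i\Big(x-\frac{a_i+s_i}2\Big)\prod_{l\in\mathcal N}\max(s_l-a_l,0).$$

Given the other reports, this is a nonnegative multiple of $\int_{a_i}^{\max(a_i,s_i)}(x-t)\,dt$, so it is proper. Let $\Pi^+$ be the sum of these contracts, with positive weights small enough for uniform convergence.

The contract $\Pi^+$ vanishes outside $H_+$. At each $\mathbf s\in H_+$ some term is nonzero, and every coalition satisfies:

1. $\Pi^+_{\mathcal C}(\mathbf s)(x)>0$ at $x=\max_{i\in\mathcal C}s_i$;
2. $\Pi^+_{\mathcal C}(\mathbf s)(x)<0$ whenever $\mathbf s[x]\notin H_+$.

The first holds because a nonzero term has $a_l<s_l$ for all $l$. For the second, a nonzero term must have $x<\max_{\mathcal C}a_i-\eta$, since otherwise $\mathbf s[x]\ge\mathbf a-\eta\mathbf 1$ would lie in $H_+$. By (2), that term's total over $\mathcal C$ is negative at $x$.

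Construct $\Pi^-$ from $H_-$ by reflecting the interval, and let $\Pi=\Pi^++\Pi^-$. Suppose that a coalition raises the sign by moving from $\mathbf s$ to $\mathbf s'$. Then $\mathbf s\notin H_+$ and $\mathbf s'\notin H_-$. Let $x=\min_{\mathcal C}s_i$. Since $\mathbf s'[x]\le\mathbf s$, we have $\mathbf s'[x]\notin H_+$. Property 2 and the reflection of property 1 give

$$\Pi_{\mathcal C}(\mathbf s')(x)=\Pi^+_{\mathcal C}(\mathbf s')(x)\le0\le\Pi^-_{\mathcal C}(\mathbf s)(x)=\Pi_{\mathcal C}(\mathbf s)(x).$$

One inequality is strict, because $\mathbf s'\in H_+$ or $\mathbf s\in H_-$. So the member with the lowest valuation vetoes. Lowering the sign is symmetric.

Finally, let $E$ be binary and $\phi$ strictly increasing. Given the other reports, moving $s_i$ from $a$ to $b$ changes $\Pi_i$ by $\int_a^b(x-t)w(t)\,dt$. Here $w(t)>0$ whenever the report $t$ makes $\phi\neq0$, which excludes at most one $t$. This gives strict properness. □

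**Example 2** (Threshold of a Weighted Average). For $\zeta=\sum_iw_is_i-\theta$ with $w_i>0$, there is a polynomial contract. In state $E_j$, pay player $i$

$$w_i\,\zeta^{2n-1}(v_j-s_i)+\frac{\zeta^{2n}}{2n}.$$

Let $\zeta^*$ be the value of $\zeta$ when $\mathcal C$ is truthful. Under the weighted average of its members' beliefs, the coalition expects

$$\zeta^{2n-1}\zeta^*-\Big(1-\frac{|\mathcal C|}{2n}\Big)\zeta^{2n}.$$

For one player this is maximized at $\zeta=\zeta^*$, so the contract is proper. For any coalition it is nonnegative at $\zeta^*$ and nonpositive at a $\zeta$ of different sign, and not both values are zero. So some member vetoes a change of sign.

### 4.2 Two Thresholds

Protection of two decisions separately does not give protection of both. The next theorem needs no anonymity.

**Theorem 5** (Two Nearby Thresholds). *Given binary $E$ and $n\ge3$, let $f$ be a continuously differentiable pooling rule with positive partial derivatives. For each $z\in(0,1)$ and all $z'>z$ sufficiently close to $z$, no continuous proper contract protects both $\operatorname{sign}(f-z)$ and $\operatorname{sign}(f-z')$.*

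*Proof.* By the implicit function theorem there is an open interval $W\ni z$ such that, for all $t,y\in W$, some $c$ satisfies $f(t,t,c,\dots,c)=y$. Take $z'\in W$, suppose that $\Pi$ protects both signs, and fix $y\in\{z,z'\}$.

Apply Theorem 1(b) to $\mathcal N$ and to $\mathcal N\setminus\{i\}$. On the surface $f=y$, the total payment is constant and player $i$ receives a function $P_i(y,r_i)$ of his own report. In particular, on this surface the total paid to players 1 and 2 depends only on the other reports.

Start at $(t,t,c,\dots,c)$ on the surface. Move player 1 to a nearby report $a$. Then move player 2, by $O(|a-t|)$, to return to the surface. Let $D_1$ and $D_{12}$ be the changes in $\Pi_1$ and $\Pi_1+\Pi_2$ in the first move, and $D_2$ the change in $\Pi_2$ in the second. Because the pair's total returns to its starting value,

$$P_1(y,a)-P_1(y,t)=D_1-D_{12}-D_2 .$$

Each term has slope $o(1)$ by continuity, and vanishes within $O(|a-t|)$ of $t$ by Lemma 1. The same argument applies to player 2, so

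$$[P_i(y,a)-P_i(y,t)](t)=o(|a-t|)\quad\text{as } a\to t\in W,\quad i=1,2. \tag{3}$$

Given $a\in W$, choose a point $(a,b,c,\dots,c)$ of the surface with $b\in W$ and $b\ne a$. Move $(a,b)$ along the surface to $(a',b')$, with $c$ fixed. The change in $P_1$ is the negative of the change in $P_2$, so by (3) it is $o(|a'-a|)$ at both $a$ and $b$. An affine function is determined by two values, so $P_1(y,\cdot)$ has derivative zero at $a$. Hence it is constant on $W$.

Thus $D=P_1(z',a')-P_1(z,a)$ does not depend on $a,a'\in W$. Fix two profiles with $f=z$ in which player 1 reports distinct values $a_1,a_2\in W$. If $z'$ is close to $z$, he can raise $f$ to $z'$ by moving to $a_1'$ or $a_2'$ respectively, where $[a_1,a_1']$ and $[a_2,a_2']$ are disjoint intervals in $W$. How close depends only on $f$ and $z$. By Lemma 1 the unique root of $D$ lies in both intervals, a contradiction. □

Table 1 summarizes the results.

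**Table 1:** Protection by continuous proper contracts with $n\ge3$ players

| Statistic | States | Can be protected |
|---|---|---|
| Variance of the forecasts | $m\ge2$ | No |
| An order statistic | $m=2$ | Yes |
| Any other anonymous responsive pooling rule | $m=2$ | No |
| Any anonymous responsive pooling rule | $m\ge3$ | No |
| One threshold of a continuous monotone rule | $m=2$ | Yes |
| Two nearby thresholds of a positively weighted average | $m=2$ | No |

## 5 Conclusions

When three or more players can cooperate, the decision maker cannot choose her pooling rule independently of incentives. Among anonymous responsive rules, continuous proper contracts protect only the order statistics of a binary event. The weighted average survives the particular arbitrage studied by Chun and Shachter, but no such contract protects it from every misreport that a coalition would accept. A decision maker with only two actions can still use the average, by building her threshold into the contract.

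These results have limits. They assume continuous payments and coalitions that can condition on the other reports. They treat an indifferent coalition as willing to misreport, so they do not answer the question of Neyman and Roughgarden, in which some member must strictly gain. The incentives in Theorem 4 can be very weak near the threshold, and we have not optimized them. We also have not classified the protected pooling rules that are not anonymous or not responsive.

## A Proof of Theorem 2

Let $\Pi$ protect an anonymous responsive rule $f$ for a binary event, and put $k=n-1\ge2$. By Corollary 1, $f$ is continuous, so responsiveness makes it nondecreasing in each report. We call the value of $f$ the *level* of a profile.

### A.1 Payments at One Level

Let $g(p,t)=f(p,t,\dots,t)$. A report $p$ *occurs* at $z$ if it appears in some profile of level $z$. It is *regular* at $z$ if $g(p,t)=z$ has exactly one solution, which we denote by $t=\lambda(z,p)$.

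If $p$ occurs at $z$, Theorem 1(a) applied to the other $k$ players gives a solution. The solutions form an interval, and responsiveness implies

$$g(p,t)=g(p',t')\ \text{ and }\ p<p'\quad\Longrightarrow\quad t\ge t'. \tag{4}$$

So these intervals have disjoint interiors, and all but countably many of the reports that occur at $z$ are regular.

Theorem 1(b) gives two identities for a profile of level $z$. The total payment is $S(z)$. Also, if one player makes a regular report $p$, the others receive the same total as if they all reported $\lambda(z,p)$.

From here on we use only continuity, properness, the inequalities of Lemma 1, and these two identities. Since $f$ is anonymous, they hold for every relabeling of the players in $\Pi$, and they are preserved by averaging. We may therefore assume that $\Pi$ is symmetric.

At the profile $(p,t,\dots,t)$, let $A(p,t)$ be the first player's payment and $B(p,t)$ that of each other player. Then $A+kB=S(g)$. In any profile of level $z$, a player making a regular report $p$ receives

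$$P(z,p)=S(z)-kB(p,\lambda(z,p)). \tag{5}$$

Let $\Lambda_z=\{t: g(p,t)=z\text{ for some }p\}$. By monotonicity and continuity, this is an interval containing $z$.

**Lemma 2.** *The payment $B(p,t)$ depends only on $t$ and $z=g(p,t)$. Call it $\pi(z,t)$, so that $\pi(z,t)=P(z,t)$ for regular $t\in\Lambda_z$. On $\Lambda_z$, the function $\pi(z,\cdot)$ is continuous and*

$$\frac{d}{dt}\big[\pi(z,t)(t)\big]=\operatorname{sl}\pi(z,t). \tag{6}$$

*Proof.* Let $g(p,t)=z$. For small $\varepsilon>0$, the intermediate value theorem gives $a_\varepsilon\ge t\ge b_\varepsilon$ with $a_\varepsilon-b_\varepsilon=\varepsilon$ such that $(p,a_\varepsilon,b_\varepsilon,t,\dots,t)$ has level $z$.

Suppose that $a_\varepsilon>t$ for arbitrarily small $\varepsilon$. For each $a\in(t,a_\varepsilon)$, some $b\in[b_\varepsilon,t]$ makes $(p,a,b,t,\dots,t)$ a profile of level $z$. By continuity, $P(z,a)\to B(p,t)$ as $a\downarrow t$ through regular reports. Otherwise $b_\varepsilon<t$ for all small $\varepsilon$, and the same holds from the left.

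These two one-sided limits do not involve $p$. So the continuous function $B(\cdot,t)$ takes at most two values on the interval $\{p:g(p,t)=z\}$, and is constant there. Thus $\pi$ is well defined. By compactness, it is continuous on the image of any compact set under $(p,t)\mapsto(g(p,t),t)$.

Next let $g(p_1,t_1)=g(p_2,t_2)=z$ with $t_1<t_2$. For $t_1\le a\le b\le t_2$, some $p\in[p_2,p_1]$ makes $(p,b,a,\dots,a)$ a profile of level $z$. Taking $a=b$ shows that $\pi(z,\cdot)$ is continuous on $[t_1,t_2]$.

Now take $a<b$ regular, and move from $(p,a,\dots,a)$ to $(p,b,a,\dots,a)$. Let $D_1$ be the change in the second player's payment, and $D_2$ the change in the total of the last $k$ players. If the level does not change, then $\pi(z,b)-\pi(z,a)=D_1$. If it does, we use

$$\pi(z,b)=B(p,a)+D_1,\qquad \pi(z,b)+(k-1)\pi(z,a)=kB(p,a)+D_2,$$

which give

$$\pi(z,b)-\pi(z,a)=\frac{kD_1-D_2}{k-1}.$$

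By Lemma 1, each change used here vanishes somewhere in $[a,b]$. Its slope tends to zero with $b-a$, uniformly by compactness. Therefore $[\pi(z,b)-\pi(z,a)](b)=o(b-a)$ uniformly. By continuity this estimate extends to all $a<b$ in $[t_1,t_2]$, and it gives (6). □

### A.2 Comparing Two Levels

For levels $z<z'$, let $\Delta S=S(z')-S(z)$ and $\delta=\operatorname{sl}\Delta S$. By Lemma 1, $\delta>0$ and the root of $\Delta S$ lies in $(z,z')$. For $\tau\in\Lambda_z\cap\Lambda_{z'}$, let $\Delta\pi_\tau=\pi(z',\tau)-\pi(z,\tau)$, and define

$$Y_\tau=\Delta S-k\,\Delta\pi_\tau,\qquad U_\tau=\Delta S-\Delta\pi_\tau=\frac{(k-1)\Delta S+Y_\tau}{k}.$$

Lemma 1 gives two facts.

**(Y)** If $g(p,\tau)=z$ and $g(p',\tau)=z'$, then $Y_\tau=A(p',\tau)-A(p,\tau)$. So $Y_\tau$ has positive slope, and its root $\rho(\tau)$ lies in $(p,p')$.

**(U)** The slope of $U_\tau$ is therefore at least $\delta/2$. If $\tau$ is regular at both levels, then by (5) its root lies in $(\lambda(z,\tau),\lambda(z',\tau))$.

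Put $y(\tau)=Y_\tau(\tau)$ and $u(\tau)=U_\tau(\tau)$. By (6), $y'=\operatorname{sl}Y_\tau$ and $u'=\operatorname{sl}U_\tau$. For $\tau<z$, fact (Y) gives $\rho(\tau)>z$, so $y<0$ and $y'=|y|/(\rho-\tau)$. Consequently the ratio

$$R(\tau)=\frac{|y(\tau)|}{\delta\,(z-\tau)}\qquad\text{satisfies}\qquad(\log R)'=\frac1{z-\tau}-\frac1{\rho(\tau)-\tau}\ge0 . \tag{7}$$

**Lemma 3.** *If $g(p,t)=z$ and $g(p,t')=z'$ with $t<t'<z<z'$, then*

$$(z-t')\,|R(t')-1|\le(t'-t)\,(1+R(t'))+(z'-z).$$

*So $R(t')\to1$ uniformly as $t'-t\to0$ and $z'-z\to0$, provided $z-t'$ stays bounded away from zero.*

*Proof.* The function $\tau\mapsto B(p,\tau)(\tau)$ has derivative $\operatorname{sl}B(p,\tau)$. Indeed, $[B(p,b)-B(p,a)](b)=o(b-a)$ follows from Lemma 1 when $g(p,a)\neq g(p,b)$, and from integrating (6) when they are equal. Write $\zeta(\tau)=g(p,\tau)$. Integrating this derivative over $[t,t']$ and subtracting the integral of (6) gives

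$$\Delta\pi_{t'}(t')=\int_t^{t'}\operatorname{sl}\big[\pi(\zeta(\tau),\tau)-\pi(z,\tau)\big]\,d\tau .$$

The integrand vanishes where $\zeta(\tau)=z$. Fix $\tau$ with $\zeta=\zeta(\tau)>z$, and let $\tilde\delta,\tilde y$ be the quantities $\delta,y$ for the levels $z<\zeta$. Then $k$ times the integrand is $\tilde\delta-\tilde y'(\tau)$. We have $0<\tilde\delta\le\delta$, and

$$0<\tilde y'(\tau)\le\frac{|\tilde y(\tau)|}{z-\tau}\le\frac{|\tilde y(t')|}{z-t'}\le\frac{|y(t')|}{z-t'}=\delta R(t').$$

The step from $\tau$ to $t'$ is (7), applied on $[\tau,t']\subseteq\Lambda_z\cap\Lambda_\zeta$. The next step holds because the remaining increment, from level $\zeta$ to $z'$, is also nonpositive at $t'$. Hence

$$|y(t')-\Delta S(t')|\le(t'-t)\,\delta\,(1+R(t')).$$

Since $|\Delta S(t')+\delta(z-t')|\le\delta(z'-z)$, the claim follows. □

**Lemma 4.** *At each level $z$, the function $\lambda(z,\cdot)$ takes at most one value below $z$.*

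*Proof.* Suppose that $t_1=\lambda(z,p_1)<t_2=\lambda(z,p_2)<z$. Then $p_2\ge z$. In fact $p_2>z$, since $p_2=z$ would make $z$ a second solution.

Let $z'\downarrow z$. By regularity there are $t_j'\downarrow t_j$ with $g(p_j,t_j')=z'$. By Lemma 3, both $R(t_1')$ and $R(t_2')$ tend to 1.

For $\tau\in[t_1',t_2)$ we have $g(p_2,\tau)<z$, so $\rho(\tau)>p_2$ by (Y). Then (7) gives

$$\log\frac{R(t_2')}{R(t_1')}\ge\int_{t_1'}^{t_2}\Big(\frac1{z-\tau}-\frac1{p_2-\tau}\Big)d\tau .$$

The right side has a positive limit, a contradiction. □

**Lemma 5.** *Suppose that $g(q,z)=z$ for all $z$ in an open interval. Then $q$ is regular at these levels. For partitions $(z_j)$ of a fixed compact subinterval with mesh tending to zero, both $L=S$ and $L=P(\cdot,q)$ satisfy*

$$\sum_j\big|[L(z_{j+1})-L(z_j)](z_j)\big|\to0 .$$

*Proof.* Regularity follows from monotonicity, and (5) gives $P(z,q)=S(z)-kB(q,z)$. By Lemma 1, the increments of $S$ and of $B(q,\cdot)$ have positive slopes and roots in $(z_j,z_{j+1})$. The slopes telescope, so each sum is at most a constant times the mesh. □

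### A.3 Regular Reports

**Lemma 6.** *If $p$ is regular at $z$, then $\lambda(z,p)=z$.*

*Proof.* Suppose that $\lambda(z_0,\bar p)=t_0\neq z_0$. Exchanging the states if necessary, assume $t_0<z_0$. Choose $0<t_-<t_0<t_+<z_0$. Then choose an open interval $I\ni z_0$ inside $(g(\bar p,t_-),g(\bar p,t_+))$ with $d=\inf I-t_+>0$.

For $z\in I$, every $p$ close to $\bar p$ occurs at $z$, with all its solutions in $(t_-,t_+)$. By Lemma 4, nearby regular reports on the two sides of $\bar p$ have the same $\lambda$. By (4), $\bar p$ is itself regular at $z$. Thus $t(z)=\lambda(z,\bar p)$ is continuous and strictly increasing on $I$, with inverse $\chi=g(\bar p,\cdot)$.

Below, $z<z'$ range over a compact subinterval of $I$, and all estimates are uniform as $z'-z\to0$. Lemma 3 gives

$$y(t(z'))=\delta\,(t(z')-z)\,(1+o(1)). \tag{8}$$

**Case 1: $g(q,\bar\tau)<\bar\tau$ for some $\bar\tau\in I$ and $q<\bar\tau$.**

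Take an open interval $J$ with compact closure in $I\cap(g(q,\bar\tau),\bar\tau)$. For $z,\tau$ in that closure, $g(q,\tau)\le z\le g(\bar p,\tau)$. So $\pi$ is defined and uniformly continuous on $J\times J$, and $y'=o(1)$ there. By (Y), $y(z)<0<y(z')$. Therefore

$$|y(z)|+|y(z')|=\int_z^{z'}y'(\tau)\,d\tau=o(z'-z).$$

We show that on some subinterval the left side is at least a fixed positive multiple of $\delta$ whenever $z'-z$ is small. Summing over finer and finer partitions then makes $\operatorname{sl}S$ constant there, a contradiction.

Suppose first that $\lambda(z,p)=t(z)$ for all $z\in J$ and all regular $p>z$. All but countably many $\tau\in J$ above $z'$ are regular at both levels, and for these (U) gives $u(\tau)\ge\delta d/2$. Letting $\tau\downarrow z'$ gives the required bound,

$$y(z')=k\,u(z')-(k-1)\Delta S(z')\ge\delta\,\big(kd/2-(k-1)(z'-z)\big).$$

Otherwise, some regular $p_1>z_1\in J$ has $\lambda(z_1,p_1)\ne t(z_1)$. A report above the level has $\lambda$ at most the level, so $\lambda(z_1,p_1)=z_1$ by Lemma 4. For $(z,p)$ close to $(z_1,p_1)$, the report $p$ occurs at $z$ and all its solutions are close to $z_1$. If it is regular, Lemma 4 again gives $\lambda(z,p)=z$.

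So there is $\eta>0$ such that each $z$ near $z_1$ has a regular $p\ge z+\eta$ with $\lambda(z,p)=z$. By (Y), $\rho(\tau)>z+\eta$ on $[t(z'),z)$, so $(\log|y|)'\ge-1/\eta$ there. By (8),

$$|y(z)|\ge e^{-1/\eta}\,\delta\,d\,(1+o(1)),$$

which is again the required bound.

**Case 2: $g(q,z)=z$ for all $z\in I$ and $q<z$.**

Every $q<z$ is now regular at $z\in I$, with $\lambda(z,q)=z$. Put $\sigma(\tau)=B(\bar p,\tau)$. By Lemma 1, $\sigma$ is a strictly proper scoring rule on $t(I)$. We claim that

$$P(z,\tau)=\sigma(\tau)\qquad\text{for }\tau\in t(I),\ z\in I,\ z\le\chi(\tau). \tag{9}$$

Take $z<z'\le\chi(\tau)$. For $s\in[t(z'),\tau]$, the root of $U_s$ lies in $(z,z')$ by (U), so

$$\frac{u'(s)}{u(s)}=\frac1{s-z}+o(1).$$

By (8) and the definition of $U$, we have $u(t(z'))=\delta\,(t(z')-z)(1+o(1))$. Integrating gives $u(\tau)=\delta(\tau-z)(1+o(1))$ and $u'(\tau)=\delta(1+o(1))$. Hence $U_\tau=\Delta S+o(\delta)$, that is, $\Delta\pi_\tau=o(\delta)$. Summing over fine partitions shows that $\pi(z,\tau)=\pi(\chi(\tau),\tau)=\sigma(\tau)$, which is (9).

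For $a\le b$ in $t(I)$, the profile $(\bar p,a,b,\dots,b)$ has level $\chi(c)$ for some $c=c(a,b)\in[a,b]$. Since $\bar p$ is regular, the last $k$ players receive $k\sigma(c)$ in total. By (9), those reporting $b$ receive $\sigma(b)$ each. So the second player receives

$$P(\chi(c),a)=k\sigma(c)-(k-1)\sigma(b). \tag{10}$$

Let $a^*=c(a,b)$. A second player who believes $a^*$ can obtain $k\sigma(a^*)-(k-1)\sigma(b)$ by reporting $a$. Since $\Pi$ is proper and $\sigma$ is strictly proper, $c(a^*,b)=a^*$. Now (9) and (10), applied to the report $a^*$, give $\sigma(a^*)=\sigma(b)$. Hence $a^*=b$.

Thus $c(a,b)=b$ always, and for fixed $a$, (10) says that $P(z,a)=\sigma(t(z))$ for all $z\in I$ above $\chi(a)$. The increments of this function have positive slopes and roots below $t_+$. Their values at $z$ are therefore at least $d$ times their slopes. Over any partition of a fixed subinterval the slopes have the same positive sum, contradicting Lemma 5. □

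### A.4 Order Statistics

Fix all reports but the first, and let the first range over a compact interval $K$. Suppose that the resulting interval of levels $[z_0,z_1]$ is disjoint from $K$. We claim that $z_0=z_1$.

Suppose not. Each other report $r_i$ occurs at every level in $[z_0,z_1]$. It is regular at all but countably many of them, because the monotone function $g(r_i,\cdot)$ has only countably many flat pieces. By Lemma 6 and continuity, $g(r_i,z)=z$ throughout. So at each level $z\in(z_0,z_1)$ the first player receives

$$L(z)=S(z)-\sum_{i\ne1}P(z,r_i),$$

and $L$ satisfies the conclusion of Lemma 5. But by Lemma 1, the increments of $L$ have positive slopes and roots in $K$, at a positive distance from $[z_0,z_1]$. The sums in Lemma 5 are then bounded away from zero. This proves the claim, and the same holds for every player.

If $f(\mathbf r)$ differed from every $r_i$, the claim would make $f$ constant on a small box around $\mathbf r$, contrary to responsiveness. So $f(\mathbf r)$ always equals one of the reports. On the connected set $r_1<\dots<r_n$, continuity forces the index of that report to be a constant $j$. By anonymity and continuity, $f(\mathbf r)=r_{(j)}$ everywhere. □
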